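# A short proof of maximum likelihood consistency for misspecified cascade models with elliptically symmetric inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paninski (2004) showed that fitting a cascade model with the wrong nonlinearity still recovers a neuron's linear filter, up to a nonzero factor. The fitted nonlinearity must be convex and log-concave, the input density elliptically symmetric, the spike-triggered mean nonzero and the expected log-likelihood finite. We give a short, self-contained proof for independent or stationary ergodic data. After a change of units, every admissible nonlinearity lies between $1+u$ and $\mathrm e^u$. These bounds replace the case analysis of the original proof by one identity, and its appeal to general likelihood theory by Fatou's lemma. They also give the existence of the limiting estimate. Finiteness is needed at only one parameter value whose filter has positive overlap with the spike-triggered mean, and in this form it is necessary for a nonzero limit.

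## 1. Introduction

An experimenter who wants to know which feature of a stimulus drives a neuron rarely knows how the cell converts that feature into a firing rate. In a cascade model the feature is a linear projection of the input, and the conversion is a scalar nonlinearity. It is common to fix a convenient nonlinearity and fit only the projection. We would like some assurance that a wrong choice at the first step does not spoil the second.

Paninski (2004) established two facts about nonlinearities that are both convex and log-concave. The first is that the log-likelihood is concave, so that its local maxima are global. This has a one-line proof, which we recall and do not try to shorten. The second, his proposition 1, is our subject. It says that for elliptically symmetric inputs and a nonzero spike-triggered mean, the maximum likelihood estimator (MLE) converges almost surely to a nonzero multiple of the true filter. The true nonlinearity is arbitrary, provided the integrals defining the expected log-likelihood exist.

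Results of this type go back to Ruud (1983) and Li and Duan (1989). The latter treat general convex criteria, taking the existence of a population optimum as a hypothesis and allowing the multiple to vanish. For binary choice models, Chang *et al* (2025) prove that the multiple is positive by a three-step analysis of the score equations. In all of this work, placing the optimum on the correct axis is quick. The remaining effort, or the remaining assumptions, go into showing that the optimum is neither at zero nor at infinity, and that the estimator approaches it.

Here we obtain these three facts from a single normalization of the nonlinearity. The first two become the two limits of one monotone difference quotient, and the third follows from Fatou's lemma. No theorem on the consistency of estimators is used.

## 2. The model and its likelihood

Let the input $x(t)\in\mathbb R^d$ have density $p$, with mean zero. We call $p$ *elliptically symmetric* if $p(x)$ depends only on $\|Ax\|_2$ for some invertible matrix $A$. The cell fires at rate $g(k_0\cdot x)$, where $g\geqslant0$ is measurable and unknown; we abbreviate this rate to $g$. We assume throughout that the mean rate and the spike-triggered mean,

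$$r=E_p[g]\in(0,\infty),\qquad m=r^{-1}E_p[g\,x],$$

exist as absolutely convergent integrals.

We fit the rate $f(u)$, where $f:\mathbb R\to[0,\infty)$ is non-constant and

$$u=k\cdot x+b,\qquad\theta=(k,b)\in\mathbb R^{d+1}.$$

An experiment of length $T$ with spike times $t_i$ yields two measures on the input space,

$$p_T=\frac1T\int_0^T\delta_{x(t)}\,\mathrm dt,\qquad q_T=\frac1T\sum_i\delta_{x(t_i)}.$$

Their population counterparts are $p$ and $q=gp$. An MLE is any maximizer of the log-likelihood per unit time,

$$L_T(\theta)=\int\log f(u)\,\mathrm dq_T-\int f(u)\,\mathrm dp_T. \tag{1}$$

Replacing $(p_T,q_T)$ by $(p,q)$ gives the expected log-likelihood

$$L(\theta)=E_p[\ell_x(u)],\qquad \ell_x(u)=g\log f(u)-f(u),$$

where $0\log0=0$ and the value $-\infty$ is allowed.

The data are assumed to obey the law of large numbers: for each function $\varphi$ integrable under the limiting measure,

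$$\int\varphi\,\mathrm dp_T\to\int\varphi\,\mathrm dp,\qquad\int\varphi\,\mathrm dq_T\to\int\varphi\,\mathrm dq\qquad\text{almost surely.} \tag{2}$$

This holds for independent, identically distributed stimulus frames with Poisson spiking, and more generally when inputs and spikes are jointly stationary and ergodic. Apply (2) to the constant $1$ and to a countable dense set of continuous, compactly supported functions. It follows that, almost surely, $p_T\to p$ and $q_T\to q$ weakly.

We use *Fatou's lemma* in the following form. If finite measures $\mu_n$ converge weakly to $\mu$, if $(k_n,b_n)\to(k,b)$, and if $h:\mathbb R\to[0,\infty]$ is continuous, then

$$\liminf_n\int h(k_n\cdot x+b_n)\,\mathrm d\mu_n\geqslant\int h(k\cdot x+b)\,\mathrm d\mu.$$

(Cap $h$ at a constant and multiply by a continuous, compactly supported cutoff in $x$. The integrands then converge uniformly, so the integrals converge. Remove the cap and the cutoff by monotone convergence.)

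## 3. The likelihood condition; a normal form

From now on we impose Paninski's condition.

**Condition.** *$f$ is convex and $\log f$ is concave.*

Since $u$ is linear in $\theta$, both terms of (1) are concave, so every finite local maximum of the likelihood is global. This is Paninski's argument. It applies equally to several filters, and to additional parameters in which the condition holds jointly. The functions $\ell_x$ and $L$ are concave for the same reason.

The condition also bounds $f$ from both sides.

**Lemma.** *There are constants $b_0$ and $c\ne0$ such that $F(u)=f(b_0+u/c)/r$ satisfies $1+u\leqslant F(u)\leqslant\mathrm e^u$ for all $u$.*

**Proof.** A non-constant convex function on the line is unbounded above. Applying this to $f$ and $-\log f$ gives $\sup f=\infty$ and $\inf f=0$, so by continuity $f(b_0)=r$ for some $b_0$. Supporting lines to $f$ and $\log f$ at $b_0$ give

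$$1+cv\leqslant f(b_0+v)/r\leqslant\mathrm e^{c'v}\qquad\text{for all }v.$$

The outer functions touch at $v=0$, so $c=c'$. If $c$ were zero, $f$ would be constant. □

Now measure time in units of $1/r$ and use $(ck,\,c(b-b_0))$ as the parameter. This changes the log-likelihood only by a positive factor and an additive constant, and it multiplies the fitted filter by $c$. We may therefore assume that

$$E_p[g]=1,\qquad 1+u\leqslant f(u)\leqslant\mathrm e^u. \tag{3}$$

In particular $f(0)=f'(0)=1$, $f(-\infty)=0$ and $f(\infty)=\infty$. A convex function tending to zero at $-\infty$ is nondecreasing, and strictly increasing wherever it is positive. Hence the original $f$ was monotone. We adopt the usual convention that it increases, so that $c>0$; the other case only reverses the sign of $\theta$.

## 4. Examples

Paninski's proof assumes that the integrals defining $L$ exist. We need finiteness at one point only:

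$$L(k,b)>-\infty\quad\text{for at least one }(k,b)\text{ with }k\cdot m>0. \tag{4}$$

If $L$ is finite everywhere, (4) is exactly his hypothesis $m\ne0$, as we see by taking $k=m$. In each of the following cases, $m\neq 0$ implies (4) with no further assumption on $g$:

- $f(u)=\mathrm e^u$, with Gaussian inputs.
- The function of Harris *et al* (2003), equal to $\mathrm e^u$ for $u<0$ and to $1+u$ otherwise, with any $p$. Here $f$ and $|\log f|$ grow at most linearly.
- Any admissible $f$, including a rectifier, with bounded inputs. Choose $b$ with $f(b)>0$ and let $k$ be a small positive multiple of $m$.

## 5. Consistency of the MLE; the role of the spike-triggered mean

**Proposition 1** (Paninski 2004, with finiteness weakened to (4))**.** *In the setting of section 2, let $f$ be convex and log-concave and let $p$ be elliptically symmetric. Suppose that $m\ne0$ and $L$ is finite, or more generally that (4) holds. Then there are constants $\alpha\ne0$ and $\beta$ such that, almost surely, an MLE exists for all large $T$ and every choice of MLE converges to $(\alpha k_0,\beta)$.*

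Thus the filter is recovered up to scale, which is all that can be asked when $g$ is unknown.

**Proof.** Assume the normal form (3), and write

$$L_T(\theta)=\int u\,\mathrm dq_T-\int[u-\log f(u)]\,\mathrm dq_T-\int f(u)\,\mathrm dp_T.$$

The first term is linear in $\theta$, and its coefficients converge by (2). The other two integrands are non-negative by (3). Fatou's lemma therefore gives, almost surely,

$$\limsup_n L_{T_n}(\theta_n)\leqslant L(\theta)\qquad\text{whenever }\theta_n\to\theta,\ T_n\to\infty. \tag{5}$$

With the measures held fixed, the same decomposition shows that $L$ and each $L_T$ are upper semicontinuous and never $+\infty$.

*The maximum of $L$ exists and has $k\neq 0$.* We have $\ell_x(0)=L(0)=-1$. Take $\theta\ne0$ with $L(\theta)$ finite. By concavity the quotient $[\ell_x(su)+1]/s$ is nonincreasing in $s>0$. It is integrable at $s=1$, so monotone convergence applies at both ends:

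$$\lim_{s\downarrow0}\frac{L(s\theta)+1}{s}=E_p[(g-1)u]=k\cdot m,\qquad\quad\lim_{s\to\infty}\frac{L(s\theta)+1}{s}<0. \tag{6}$$

The first limit uses $\ell_x'(0)=g-1$. For the second, note that $u\ne0$ almost everywhere, so $f(su)$ tends to $0$ or $\infty$. Where $g>0$, a set of positive probability, this forces $\ell_x(su)\to-\infty$, and the nonincreasing quotient has a negative limit. Where $g=0$ the quotient is at most $1/s$.

By the second limit, the closed convex set $\{L\geqslant-1\}$ contains no ray from its point $0$. It is therefore compact, and $L$ has a maximizer $\theta^*=(k^*,\beta)$. By the first limit and (4), $L(\theta^*)>-1$. Since $L(0,b)=\log f(b)-f(b)\leqslant-1$ for every $b$, we have $k^*\ne0$.

*It is unique and lies on the axis.* Suppose that $\theta\ne\theta'$ are both maximizers. For almost every $x$ with $g>0$, the rates $f(u)$ and $f(u')$ are positive, and they differ because $u\ne u'$. Their geometric and arithmetic means then differ, so at least one of the inequalities

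$$\sqrt{f(u)f(u')}\leqslant f\Big(\frac{u+u'}2\Big)\leqslant\frac{f(u)+f(u')}2$$

is strict. The midpoint concavity inequality for $\ell_x$ is thus strict at these $x$, and $L$ is larger at $(\theta+\theta')/2$, a contradiction.

In the coordinates $Ax$, reflection about the axis of the true filter preserves both $p$ and $g$. It therefore preserves $L$ and fixes its unique maximizer. Hence $k^*=\alpha k_0$, with $\alpha\ne0$.

*The MLE converges to it.* Almost surely (5) holds and, by (2), $L_T(\theta^*)\to L(\theta^*)$. Fix such an outcome and $\epsilon>0$. Suppose that $L_{T_n}(\theta_n)\geqslant L_{T_n}(\theta^*)$ with $T_n\to\infty$ and $\|\theta_n-\theta^*\|\geqslant\epsilon$. By concavity we may slide $\theta_n$ toward $\theta^*$ until the distance equals $\epsilon$. By (5), any limit point is then a second maximizer of $L$, which is impossible.

So for large $T$ the nonempty closed set $\{L_T\geqslant L_T(\theta^*)\}$ lies within $\epsilon$ of $\theta^*$. It follows that $L_T$ attains its maximum, and does so only within $\epsilon$ of $\theta^*$. □

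Assumption (4) was used only to show that $k^*\ne0$, and it cannot be weakened. Comparing $s=1$ with $s\downarrow0$ in (6) gives

$$L(k,b)\leqslant-1+k\cdot m.$$

The gain over the best constant-rate model is thus at most the overlap of the filter with the spike-triggered mean. If (4) fails, then $L\leqslant-1$ everywhere, so $\theta^*=0$, and the rest of the proof shows that the fitted filter tends to zero.

This can happen even when $m\ne0$. Take standard Gaussian inputs, $g(v)=\mathrm e^v$, $k_0\ne0$ and $f(u)=\max(u,0)$. Then $m=k_0$, but every model with $k\ne0$ assigns rate zero to a half-space in which the cell fires, and so has $L=-\infty$. The integrability assumption in the original proof therefore cannot be read as allowing $-\infty$ without restriction.

Elliptical symmetry was also used only once. It may be replaced by the condition of Li and Duan (1989) that $E_p[x\mid k_0\cdot x]=(k_0\cdot x)w$ for some vector $w$. Their conditional Jensen argument gives $L((k\cdot w)k_0,b)\geqslant L(k,b)$, and uniqueness again puts $k^*$ on the axis.

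## 6. Discussion

We have derived Paninski's consistency theorem from the bounds $1+u\leqslant f(u)\leqslant\mathrm e^u$, and it is worth setting out what they save. The original proof excludes $\alpha=0$ by setting a gradient to zero at an unknown offset $b$. It must then rule out $f'(b)=0$ and $f(b)=0$ in turn, using an earlier list of properties of $f$. In the normal form the relevant offset is zero and both numbers equal one. What remains of that argument is the identity $E_p[(g-1)u]=k\cdot m$.

The other steps are cited or left implicit in the original. Existence of the maximum now comes from the other end of the same difference quotient. Uniqueness needs strict convexity of neither $f$ nor $-\log f$, which matters because the function of Harris *et al* has neither property. For convergence, Paninski refers to general likelihood theory (van der Vaart 1998). The standard treatment of concave criteria passes through locally uniform convergence of the likelihood and requires $L$ to be finite near its maximum (see, e.g., Brunel 2025). Here $u-\log f(u)\geqslant0$ makes the one-sided bound (5) immediate, and that bound suffices, even for rectifiers.

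Several ingredients are borrowed. The reflection is Paninski's, as is the idea of testing the slope at a constant-rate model, which also appears in Chang *et al* (2025). Proving compactness by excluding rays is standard convex analysis (Rockafellar 1970). One-sided consistency arguments descend from Wald (1949), and versions based on weak convergence are familiar in stochastic optimization (Dupačová and Wets 1988). Sliding a competitor onto a small sphere is a standard device, used for example by Hjort and Pollard (1993). Our contribution is the normal form, the short complete proof it permits, and the exact condition (4) for a nonzero limit.
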